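\documentclass{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Weighted Aggregation and New Schemes for Pairs of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moosbauer and Poole found schemes of rank $93$ and $153$ for $5\times5$ and
$6\times6$ matrices by a symmetric search over $F_2$. We describe a weighted form
of Pan's trilinear aggregation that is available over every field except $F_2$.
Over these fields, and for all $h\le n$, it multiplies an $n\times n$ matrix by an
$n\times 2h$ matrix with $(h+2)n^2$ multiplications, without using commutativity.
In particular, two $5\times5$ products with a common factor need only $175$
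multiplications. This improves the bound $178$ from flip graph search and gives an
exponent below Strassen's. We also obtain the new bounds $640$ and $810$ for the
formats $(8,8,16)$ and $(9,9,16)$. The bounds $93$ and $153$ for a single product
are not improved.
\end{abstract}

\maketitle

\section{Introduction}

Strassen's algorithm~\cite{St} showed that a saving in one small matrix product
leads, by recursion, to a faster algorithm for all sizes. Many of the best small
schemes known today were found by computer, using numerical
optimization~\cite{Sm}, reinforcement learning~\cite{Fa} or flip
graphs~\cite{KM}. Moosbauer and Poole~\cite{MP} combined flip graphs with symmetry
and reached rank $93$ for $5\times5$ matrices and rank $153$ for $6\times6$
matrices. They point out that $91$ multiplications for $5\times5$ matrices would
suffice to beat Strassen's exponent.

A natural way to improve on such a bound is to compute two products $AB_1$ and
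$AB_2$ together. For $5\times5$ matrices, two copies of the scheme from~\cite{MP}
take $186$ multiplications. Perminov~\cite{Pe1} reduced this to $178$ by a further
flip graph search. The corresponding exponent, $2.8154$, is still larger than
$\log_27\approx2.8074$. All these schemes have integer coefficients, so they are
valid over $F_2$. Indeed, the search in~\cite{MP} takes place over $F_2$, and its
results are lifted afterwards.

An older line of work constructs schemes by hand. Pan's trilinear
aggregation~\cite{Pa1} computes two unrelated $n\times n$ products with $n^3+3n^2$
multiplications, and an approximate version needs $n^3+2n^2$~\cite{Pa2}.
Solomonik and Bl\"aser~\cite{SB} give a recent account and generalizations. The
term $3n^2$ comes from three correction sums. These can be made to vanish by
enlarging the matrices so that their rows and columns sum to
zero~\cite{Pa2,SB}, but the enlargement costs about $3n^2$ multiplications again.

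In this paper we attach weights to Pan's identity. If the two products share a
factor and the weights form an invertible matrix, then one correction sum
vanishes at no cost. Suitable weights exist over every field with at least three
elements. Over these fields we obtain schemes of rank $(h+2)n^2$ for the format
$(n,n,2h)$ whenever $h\le n$ (Theorem~\ref{thm:main}). For $h=n$ the rank is
$n^3+2n^2$. This is the count that Winograd's algorithm~\cite{Wi} achieves for the
format $(n,2n,n)$ by using commutativity. For $n=5$ it is $175$, or $87.5$ per
product, and the exponent is $2.8062$.

The same identity gives, for every even $n$ and over the same fields, a cyclically
invariant scheme of rank $(n^3+3n^2)/2$ for a single product, with a diagonal
partition of the kind used in~\cite{MP} (Theorem~\ref{thm:square}). It does not
improve the bounds $93$ and $153$, and we claim no record for it.

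\section{Matrix Multiplication Schemes}

Let $K$ be a field. We regard tensors as trilinear forms, so a rank-one tensor is
a product of three linear forms, one in each argument.

\begin{definition}
Let $A,B,C$ be matrices of variables of sizes $n\times m$, $m\times p$ and
$p\times n$. A scheme of rank $r$ for the format $(n,m,p)$ is a list of $r$
products $\alpha(A)\beta(B)\gamma(C)$ of linear forms over $K$ whose sum is
$\tr(ABC)$.
\end{definition}

Comparing the coefficients of the entries of $C$ turns a scheme into an algorithm
for $AB$ with $r$ multiplications, valid over any $K$-algebra. We use two standard
facts~\cite{BCS}. Permuting $n,m,p$ does not change the minimal rank, and a scheme
of rank $r$ yields an algorithm for large square matrices with exponent
$3\log_{nmp}r$.

A scheme is invariant under a group of substitutions if the group permutes its
terms. For square formats, the group $C_3$ acts by $(A,B,C)\mapsto(B,C,A)$.
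Following~\cite{MP}, the terms of a \emph{diagonal partition} $\mathcal P$ of
$\{1,\dots,n\}$ are
\[
\Big(\sum_{i\in I}A_{ii}\Big)\Big(\sum_{i\in I}B_{ii}\Big)
\Big(\sum_{i\in I}C_{ii}\Big),\qquad I\in\mathcal P.
\]

Pan's method rests on the scalar identity
\begin{equation}\label{eq:pan}
abc-xyz=(a-x)(b-y)(c-z)+(a-x)yc+a(b-y)z+xb(c-z),
\end{equation}
which is checked by expanding the right side. He applies it to the monomials
$a_{ij}b_{jk}c_{ki}$ and $x_{jk}y_{ki}z_{ij}$ of two matrix products and sums over
$i,j,k$. The first summand contributes $n^3$ products. In each of the other three,
two factors carry the same pair of indices, so the sum over the third index can be
moved into the remaining factor. Each of them therefore contributes only $n^2$
products.

\section{Weighted Aggregation}

We rescale the variables in~\eqref{eq:pan} by factors that depend on pairs of
indices.

\begin{definition}
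A weight matrix is an invertible matrix $Q=(q_{ij})\in K^{n\times n}$ all of whose
entries are nonzero.
\end{definition}

\begin{lemma}\label{lem:weights}
If $K$ has at least three elements, then there is a weight matrix of every size.
If $K$ has at least four elements, then it can be chosen to commute with all
permutation matrices.
\end{lemma}

\begin{proof}
Choose $\lambda\ne0,1$. Let $Z$ have ones directly above the diagonal, $\lambda$ in
the lower left corner, and zeros elsewhere, so that $Z^n=\lambda I$. The matrix
$Q=I+Z+\dots+Z^{n-1}$ has $q_{ij}=1$ for $i\le j$ and $q_{ij}=\lambda$ for $i>j$.
It is invertible because $(I-Z)Q=(1-\lambda)I$.

For the second claim choose $\lambda\notin\{0,1,1-n\}$, and let $Q$ have $\lambda$
on the diagonal and ones elsewhere. Its determinant is
$(\lambda-1)^{n-1}(\lambda+n-1)\ne0$.
\end{proof}

Fix a weight matrix $Q$ and a set $\Gamma\subseteq\{1,\dots,n\}^2$. Let $P$ be the
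matrix that agrees with $Q$ on $\Gamma$ and is zero elsewhere. For $n\times n$
matrices $a,b,c,x,y,z$ and $u,v,w$ we define
\begin{align*}
S(a,b,c;x,y,z)&=\sum_{(k,i)\in\Gamma}\sum_{j=1}^n q_{ij}q_{jk}q_{ki}
\Big(\frac{a_{ij}}{q_{ij}}-\frac{x_{jk}}{q_{jk}}\Big)
\Big(\frac{b_{jk}}{q_{jk}}-\frac{y_{ki}}{q_{ki}}\Big)
\Big(\frac{c_{ki}}{q_{ki}}-\frac{z_{ij}}{q_{ij}}\Big),\\
D(u,v,w)&=\sum_{i,k=1}^n\frac{u_{ik}\,v_{ki}\,w_{ki}}{q_{ki}}.
\end{align*}
The sum $S$ consists of $n|\Gamma|$ products, and $D$ consists of $n^2$ products.

\begin{lemma}\label{lem:agg}
If $c$ and $y$ are zero outside $\Gamma$, then
\begin{align*}
\tr(abc)-\tr(xyz)={}&S(a,b,c;x,y,z)+D(aQ-Qx,\,y,\,c)\\
&+D(bP-Qy,\,z,\,a)+D(cQ-Pz,\,x,\,b).
\end{align*}
\end{lemma}

\begin{proof}
Apply~\eqref{eq:pan} to the six scalars
\[
\frac{a_{ij}}{q_{ij}},\quad\frac{b_{jk}}{q_{jk}},\quad\frac{c_{ki}}{q_{ki}},\quad
\frac{x_{jk}}{q_{jk}},\quad\frac{y_{ki}}{q_{ki}},\quad\frac{z_{ij}}{q_{ij}},
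\]
multiply by $q_{ij}q_{jk}q_{ki}$, and sum over all $j$ and all $(k,i)\in\Gamma$.
Since $c$ and $y$ vanish outside $\Gamma$, the left side becomes
$\tr(abc)-\tr(xyz)$. The first summand on the right becomes $S$. The other three
become
\begin{align*}
&\sum_{(k,i)\in\Gamma}\frac{y_{ki}c_{ki}}{q_{ki}}
  \sum_{j}(a_{ij}q_{jk}-q_{ij}x_{jk}),\\
&\sum_{i,j}\frac{z_{ij}a_{ij}}{q_{ij}}
  \sum_{k:\,(k,i)\in\Gamma}(b_{jk}q_{ki}-q_{jk}y_{ki}),\\
&\sum_{j,k}\frac{x_{jk}b_{jk}}{q_{jk}}
  \sum_{i:\,(k,i)\in\Gamma}(c_{ki}q_{ij}-q_{ki}z_{ij}).
\end{align*}
The inner sums are $(aQ-Qx)_{ik}$, $(bP-Qy)_{ji}$ and $(cQ-Pz)_{kj}$,
respectively.
\end{proof}

The first correction sum vanishes if $x=Q^{-1}aQ$. When two products share their
first factor, we can arrange this by computing the second product in another
basis. To treat fewer than $2n$ columns we need one more ingredient. It is known
from the theory of burst erasure codes~\cite{HT}, and we include a proof.

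\begin{lemma}\label{lem:windows}
For every field $K$ and $1\le h\le n$ there is a matrix $W\in K^{h\times n}$ in
which any $h$ cyclically consecutive columns form a basis of $K^h$.
\end{lemma}

\begin{proof}
Call an $h$-dimensional subspace $L\subseteq K^n$ good if it projects bijectively
onto every set of $h$ cyclically consecutive coordinates. The rows of $W$ can be
any basis of a good subspace. We construct good subspaces for $0\le h\le n$ by
induction on $n$. The cases $h=0$ and $h=n$ are trivial.

If $L$ is good, then so is $L^\perp$. Indeed, a vector of $L^\perp$ that vanishes
on $n-h$ cyclically consecutive coordinates is supported on the other $h$. Since
$L$ projects onto those coordinates, the vector is zero. We may therefore assume
$0<h\le n/2$.

Take a good $h$-dimensional subspace of $K^{n-h}$ and map it into $K^n$ by
\[
(v_1,\dots,v_{n-h})\mapsto(v_1,\dots,v_{n-h},v_1,\dots,v_h).
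\]
A cyclic window of length $h$ that starts in one of the first $n-h$ positions is
a cyclic window of $v$. Any other window is a rotation of $(v_1,\dots,v_h)$. So
the image is good.
\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ be a field with at least three elements and let $1\le h\le n$. Then there
is a scheme of rank $(h+2)n^2$ for the format $(n,n,2h)$ over $K$.
\end{theorem}

\begin{proof}
Split $B$ into two $n\times h$ blocks $B_1,B_2$ and $C$ into two $h\times n$ blocks
$C_1,C_2$. Then
\[
\tr(ABC)=\tr(AB_1C_1)+\tr(AB_2C_2).
\]
Take $Q$ from Lemma~\ref{lem:weights} and $W$ from Lemma~\ref{lem:windows}, and let
\[
\Gamma=\{(k,i)\mid k-i\equiv0,1,\dots,h-1\pmod n\}.
\]
Every row and every column of $\Gamma$ consists of $h$ cyclically consecutive
positions. By the choice of $W$, there are unique $n\times n$ matrices $c$ and $y$
that are zero outside $\Gamma$ and satisfy
\[
Wc=C_1,\qquad yW^T=Q^{-1}B_2.
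\]
The first equation is solved column by column and the second row by row. Further
we set
\[
a=A,\qquad b=B_1W,\qquad x=Q^{-1}AQ,\qquad z=-W^TC_2Q.
\]
The entries of $a,x$ are linear forms in $A$, those of $b,y$ are linear forms in
$B$, and those of $c,z$ are linear forms in $C$. We have
\[
abc=AB_1C_1,\qquad xyz=-Q^{-1}AB_2C_2Q,\qquad aQ-Qx=0.
\]
Hence Lemma~\ref{lem:agg} gives
\begin{equation}\label{eq:scheme}
\tr(ABC)=S(a,b,c;x,y,z)+D(bP-Qy,\,z,\,a)+D(cQ-Pz,\,x,\,b).
\end{equation}
Every term on the right is a product of one linear form in each of $A$, $B$ and
$C$. Since $|\Gamma|=hn$, there are $hn^2+2n^2$ terms.
\end{proof}

For $h=n$ we can take $W=I$. Then $P=Q$, and the six matrices
in~\eqref{eq:scheme} are
\begin{equation}\label{eq:pair}
(a,b,c)=(A,\,B_1,\,C_1),\qquad(x,y,z)=(Q^{-1}AQ,\;Q^{-1}B_2,\;-C_2Q).
\end{equation}
The first matrix of Lemma~\ref{lem:weights} with $\lambda=-1$ then gives a scheme
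with coefficients in $\Z[1/2]$. For example, the scheme of rank $175$ for the
format $(5,5,10)$ is given by~\eqref{eq:scheme} and~\eqref{eq:pair} with
\[
Q=\begin{pmatrix}
1&1&1&1&1\\-1&1&1&1&1\\-1&-1&1&1&1\\-1&-1&-1&1&1\\-1&-1&-1&-1&1
\end{pmatrix},\qquad
Q^{-1}=\frac12\begin{pmatrix}
1&-1&0&0&0\\0&1&-1&0&0\\0&0&1&-1&0\\0&0&0&1&-1\\1&0&0&0&1
\end{pmatrix}.
\]

\emph{Remark.} Over $F_2$ the only matrix without zero entries is the all-ones
matrix, so there is no weight matrix for $n\ge2$. The construction therefore has
no counterpart over the field in which the search of~\cite{MP} is carried out.
This does not exclude different schemes of the same rank over $F_2$.

\section{Schemes with Symmetry}

The schemes for $h=n$ can be made highly symmetric. Suppose that $K$ has at least
four elements and that $Q$ commutes with all permutation matrices. If we conjugate
$A,B_1,B_2,C_1,C_2$ by the same permutation matrix, then all six matrices
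in~\eqref{eq:pair} are conjugated by it. This only permutes the summation indices
in~\eqref{eq:scheme}, so the scheme is $S_n$-invariant. The group $S_n$ has at most
five orbits on triples of indices and at most two on pairs. The whole scheme thus
consists of at most nine orbits, for every $n$.

For a single square product we can make correction sums cancel against each other.
This leads to schemes with the cyclic symmetry used in~\cite{MP}.

\begin{theorem}\label{thm:square}
Let $K$ be a field with at least three elements and let $n=2s$. Then there is a
$C_3$-invariant scheme of rank $(n^3+3n^2)/2$ for the format $(n,n,n)$ over $K$.
It consists of the terms of the diagonal partition $\{\{i,s+i\}\mid1\le i\le s\}$
and of triples of terms that are permuted cyclically.
\end{theorem}

\begin{proof}
Split each matrix $X$ into $s\times s$ blocks $X^{00},X^{01},X^{10},X^{11}$. For a
trilinear form $f$ write $Nf=f(A,B,C)+f(B,C,A)+f(C,A,B)$. Let
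\begin{align*}
f_0&=\tr(A^{00}B^{00}C^{00})+\tr(A^{11}B^{11}C^{11}),\\
f_1&=\tr\big((A^{01}-A^{11})B^{10}C^{00}\big)
     +\tr\big((A^{01}+A^{00})B^{11}C^{10}\big).
\end{align*}
The forms $\tr(A^{11}B^{10}C^{00})$ and $\tr(A^{00}B^{11}C^{10})$ are cyclic shifts
of each other, so they cancel in $Nf_1$. What remains of $f_0+Nf_1$ are the eight
block products of the standard algorithm. Hence $\tr(ABC)=f_0+Nf_1$.

Take an $s\times s$ weight matrix $Q$ and let $\Gamma$ contain all pairs. Write
$\widetilde X=Q^{-1}XQ$ and $E(X,Y,Z)=D(XQ,\widetilde Y,Z)$. For any $s\times s$
matrices, Lemma~\ref{lem:agg} gives
\begin{align*}
\tr(XYZ)-\tr(X'Y'Z')={}&S(X,Y,Z;\widetilde{X'},\widetilde{Y'},\widetilde{Z'})
+E(X-X',Y',Z)\\
&+E(Y-Y',Z',X)+E(Z-Z',X',Y).
\end{align*}
We apply this to $f_0$ with the triples $(A^{00},B^{00},C^{00})$ and
$(-A^{11},-B^{11},-C^{11})$, and to $f_1$ with the triples
$(A^{01}-A^{11},B^{10},C^{00})$ and $(A^{01}+A^{00},-B^{11},C^{10})$. Call the
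resulting sums of $s^3$ products $S_0$ and $S_1$, and let
\begin{align*}
E_0&=E(A^{00}+A^{11},\,-B^{11},\,C^{00}),\\
E_1&=E(B^{10}+B^{11},\,C^{10},\,A^{01}-A^{11}),\\
E_2&=E(C^{00}-C^{10},\,A^{01}+A^{00},\,B^{10}).
\end{align*}
Then $f_0=S_0+NE_0$ and $f_1=S_1-E_0+E_1+E_2$. Therefore
\[
\tr(ABC)=S_0+N(S_1+E_1+E_2),
\]
which is a scheme of rank $4s^3+6s^2=(n^3+3n^2)/2$.

The terms under $N$ come in cyclic triples. The term of $S_0$ with index $(i,j,k)$
is
\[
q_{ij}q_{jk}q_{ki}\,\ell_{ijk}(A)\,\ell_{jki}(B)\,\ell_{kij}(C),
\qquad
\ell_{ijk}(X)=\frac{(X^{00})_{ij}}{q_{ij}}+\frac{(Q^{-1}X^{11}Q)_{jk}}{q_{jk}}.
\]
So $C_3$ permutes these terms by rotating $(i,j,k)$, and they form triples unless
$i=j=k$. Finally, substitute $GXG^{-1}$ for each $X\in\{A,B,C\}$, where
$G=\diag(I,Q)$. This preserves $\tr(ABC)$ and commutes with $C_3$. It turns
$q_{ii}\ell_{iii}(X)$ into $X_{ii}+X_{s+i,s+i}$, so the terms with $i=j=k$ become
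those of the diagonal partition.
\end{proof}

For $n=6$ this is, after renumbering, the partition
$\{\{1,2\},\{3,4\},\{5,6\}\}$ that Moosbauer and Poole identified by experiment.
The formula gives rank $162$, nine more than their search.

\section{Results}

Table~\ref{tab} compares Theorem~\ref{thm:main} with bounds reported in Perminov's
searches over all formats up to $(16,16,16)$~\cite{Pe1,Pe2}. In each row the
previous exponent is above $\log_27\approx2.8074$ and the new one is below it.

\begin{table}[h]
\begin{tabular}{ccccc}
format & previous rank & previous exponent & new rank & new exponent\\\hline
$(5,5,10)$ & $178$ \cite{Pe1} & $2.815$ & $175$ & $2.806$\\
$(8,8,16)$ & $671$ \cite{Pe1} & $2.817$ & $640$ & $2.797$\\
$(9,9,16)$ & $822$ \cite{Pe2} & $2.809$ & $810$ & $2.803$
\end{tabular}
\medskip
\caption{New bounds over every field with at least three elements.}
\label{tab}
\end{table}

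In characteristic $2$, the $4\times4$ scheme of rank $47$~\cite{Fa} gives
$14\cdot47=658$ for the format $(8,8,16)$. Our bound is smaller than this over
every proper extension of $F_2$. Further values of the formula are $441$ for
$(7,7,14)$, $576$ for $(8,8,14)$ and $891$ for $(9,9,18)$.

The formula is not the best known bound for every $n$. In characteristic $0$,
Smirnov's scheme of rank $40$ for $(3,3,6)$~\cite{Sm} beats our $45$, and its
product with Strassen's algorithm gives $280$ for $(6,6,12)$, against our $288$.

By permuting the format, the bound $n^3+2n^2$ also applies to two $n\times n$
products with a common right factor and to a sum $A_1B_1+A_2B_2$ of two such
products.

\section{Conclusion}

An invertible matrix of nonzero weights removes one of the three correction sums
from Pan's aggregation of two products that share a factor. Over every field
except $F_2$, this lowers the cost of two $5\times5$ products with a common factor
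from $2\cdot93=186$ to $175$, which is enough to pass Strassen's exponent. We do
not know whether the same rank is attainable over $F_2$, or whether a single
product can be computed with fewer than $93$ or $153$ multiplications. Both of our
constructions are defined over $F_3$, so they could serve as starting points for
flip graph searches over that field.

\end{document}
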